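# ONE BIT OF MEMORY IN POSITIVE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A *positive problem*, in the sense of Blackwell [2], consists of nonempty Borel sets $S$ and $A$ of states and acts, a Borel law of motion $q(\cdot\mid s,a)$, and a Borel immediate return $r(s,a,s')$ with $0\le r\le R<\infty$. A *plan* $\pi$ picks each day's act, possibly at random, with Borel dependence on the past. Write $I(\pi)(s)$ for its expected total undiscounted return from $s$, and $u^*=\sup_\pi I(\pi)$. **Throughout, $u^*$ is assumed finite at every state.** It need not be bounded. A Borel map $f\colon S\to A$ is called a *rule*, and $I(f)$ is the return of the stationary plan which always uses $f$.

A *plan with modes* has a countable set $M$ of memory states, or *modes*. In state $s$ and mode $m$ it draws an act from a distribution $\alpha(\cdot\mid s,m)$. On seeing the new state $s'$, it draws a new mode from a distribution $\kappa(\cdot\mid s,m,a,s')$. Both kernels are Borel. Let $W(s,m)$ be the return from state $s$ in mode $m$, and call $m$ *best at* $s$ if it maximizes $W(s,\cdot)$. A *one-bit plan* has the two modes 0 and 1, never randomizes, and always starts in mode 0.

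In the example of [2], from the $n$-th of a sequence of states you may either quit and collect $2^n-1$, or gamble on an even chance of reaching the next state, getting nothing if you fail. The optimal return is $2^n$, and every stationary plan falls at least a dollar short of it somewhere. One bit removes the difficulty. Fix $j$, gamble until you have passed through one multiple of $j$, record this, and quit at the next multiple. The loss is at most $2^{-j}$ from every state. This suggests two questions. Is one bit always enough to come within $\epsilon$ of the optimal return? And can a second bit ever gain anything at all?

The closest earlier results known to us are the following.

RESULT (i) (Ornstein [12] for countable $S$; Frid [6]). *For each probability distribution $p$ on $S$ and each $\epsilon>0$, some rule $f$ has $I(f)\ge(1-\epsilon)u^*$ almost everywhere $(p)$.*

RESULT (ii) (Ornstein [12] and Blackwell [3] for countable $S$; Orkin [11]). *If an optimal plan exists, then for each $p$ some stationary plan is optimal almost everywhere $(p)$.*

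RESULT (iii) (Kiefer, Mayr, Shirmohammadi and Totzke [10], theorem 6). *In a stochastic game with countably many states and finite action sets, a player who maximizes the probability of reaching a target has, for each $\epsilon>0$, a strategy with one bit of memory (and randomized actions) which is $\epsilon$-optimal from every state.*

The error in (i) grows with $u^*$, and the same is true of van der Wal's extension [14] to returns of both signs. Result (ii) is exact but concerns only optimal plans. Result (iii) is approximate and concerns a bounded payoff. We show that, apart from null sets, one bit matches *every* plan with finitely many modes, optimal or not, with no error.

THEOREM 1. *Suppose a plan, possibly randomized, has finitely many modes, or more generally has a best mode at every state. Then for each probability distribution $p$ on $S$ there is a one-bit plan $\tau$ with*

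$$p\{s: I(\tau)(s)\ge W(s,m)\text{ for all }m\}=1. \tag{1}$$

THEOREM 2. *Let $e$ be a finite, strictly positive Borel function with $\int e\,dq(\cdot\mid s,a)\le e(s)$ for all $s,a$; for instance, a constant $\epsilon$. For each probability distribution $p$ on $S$ there is a one-bit plan $\tau$ with*

$$p\{I(\tau)>I(\pi)-e\}=1\qquad\text{for all }\pi. \tag{2}$$

Thus $(p,\epsilon)$-optimality, which stationary plans achieve in the discounted case [1] and not in the positive case [2], is recovered with one bit. If $S$ is countable, we may take $p$ positive at every state, and both conclusions hold everywhere. For uncountable $S$ the null sets cannot be removed, and each additional mode can matter.

THEOREM 3. *For every $k\ge1$ there is a positive problem, with uncountable $S$, two acts, and finite but unbounded $u^*$, such that*

(a) *for each $\epsilon>0$, some nonrandomized plan with $k+1$ modes has return at least $u^*-\epsilon$ at every state;*

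(b) *for every plan with $k$ modes, randomized or not, $u^*-\max_m W(\cdot,m)$ is unbounded.*

Fixing a plan successively on growing sets of states is Ornstein's idea [12]. The use of a bit to keep neighboring stages of such a construction apart comes from [9] and [10], and for countable $S$ theorem 2 is an analogue of (iii) for unbounded returns. The new steps are a version of the construction for Borel problems (lemma 2) and a decomposition of $S$ which makes it lose nothing. Theorem 3 uses the Galvin–Prikry theorem much as Kechris, Solecki and Todorcevic [8] use it to show that the shift graph has no finite Borel coloring.

## 2. Proofs

For Borel $v\ge0$, put

$$T_av(s)=\int[r(s,a,\cdot)+v(\cdot)]\,dq(\cdot\mid s,a),\qquad T_fv(s)=T_{f(s)}v(s),\qquad P_fv(s)=\int v\,dq(\cdot\mid s,f(s)). \tag{3}$$

A *menu* is a nonempty countable set of rules. Its operator is $U=\sup_g T_g$, the supremum being over the menu. A rule is *pieced from* a menu if it agrees at each state with some member.

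For a finite Borel $w\ge0$, let $w\wedge U$ denote the operator $v\mapsto\min(w,Uv)$. It is monotone and commutes with increasing limits, so the functions $(w\wedge U)^N0$ increase to a fixed point, which is at most $w$. If this limit is $w$, we say that the menu *sustains* $w$, and that $w$ is *sustainable*. Informally, you can earn nearly $w$ even if an opponent may interrupt at any time by paying you the current value of $w$.

Our first lemma is proved by discounting, as is theorem 1 of [2].

LEMMA 1. *If a menu sustains $w$, there are rules $f_j$ pieced from it and integers $N_j\ge1$ such that $(w\wedge T_{f_j})^{N_j}0\to w$ pointwise.*

PROOF. For $0<\beta<1$, the operator $\Lambda v=\min(w,U(\beta v))$ is a contraction of modulus $\beta$ on the bounded nonnegative Borel functions. Its fixed point $V_\beta$ satisfies

$$w\ge V_\beta\ge\Lambda^N0\ge\beta^N(w\wedge U)^N0\qquad\text{for all }N, \tag{4}$$

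so $V_\beta\to w$ as $\beta\to1$.

Piece together $f$ with $T_f(\beta V_\beta)\ge U(\beta V_\beta)-(1-\beta)^2$. The contraction $\Lambda_fv=\min(w,T_f(\beta v))$ moves $V_\beta$ by at most $(1-\beta)^2$, so its fixed point is within $1-\beta$ of $V_\beta$. Hence, for large $N$,

$$w\ge(w\wedge T_f)^N0\ge\Lambda_f^N0\ge V_\beta-2(1-\beta). \tag{5}$$

Let $\beta\to1$ along a sequence. ∎

The next lemma builds the one-bit plans. The states are arranged in zones $B_1,B_2,\dots$. Starting in $B_n$, you use a rule $f_n$ for as long as you remain in $B_n\cup B_{n+1}$, and you start afresh on leaving that set. At most two rules are ever used at a given state, and the bit says which is in force.

LEMMA 2. *Let $Z$ be a Borel set, possibly empty, and let $w_0\ge w_1\ge\cdots$ be sustainable. Suppose that*

(a) *$w_n(s)<w_{n-1}(s)$ whenever $n\ge1$, $s\notin Z$ and $w_n(s)>0$;*

(b) *for each probability distribution $\mu$ on $S$ there is a rule $f_0$ such that $q(Z\mid s,f_0(s))=1$ for all $s\in Z$, and $I(f_0)\ge w_0$ almost everywhere $(\mu)$ on $Z$.*

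*Then for each $p$ there is a one-bit plan $\tau$ with $I(\tau)\ge\inf_n w_n$ almost everywhere $(p)$.*

PROOF. *The rules.* Put $p_1=p$ and $\eta_1=\frac12$, and suppose that a distribution $p_n$ and a number $\eta_n>0$ have been chosen. By (a) and lemma 1, there are a rule $f_n$, an integer $N_n\ge1$ and a number $\delta_n>0$ with

$$p_n\{s\notin Z: w_n(s)>0,\ (w_{n-1}\wedge T_{f_n})^{N_n}0\,(s)<w_n(s)+\delta_n\}\le\eta_n/2. \tag{6}$$

For a Borel set $C$, define

$$Q_{n,C}\,v=1_C\min(w_{n-1},T_{f_n}v),\qquad v_{n,C}=Q_{n,C}^{N_n}0. \tag{7}$$

The difference $d_j=Q_{n,S}^j0-Q_{n,C}^j0$ is nonnegative. It is at most $jR$ off $C$ and at most $P_{f_n}d_{j-1}$ on $C$. Therefore

$$0\le v_{n,S}-v_{n,C}\le N_nR\sum_{t=0}^{N_n-1}P_{f_n}^t1_{S\setminus C}. \tag{8}$$

Put

$$p_{n+1}=\frac1{N_n+1}\Big(p+\sum_{t=0}^{N_n-1}p_nP_{f_n}^t\Big), \tag{9}$$

and choose $\eta_{n+1}>0$ so small that

$$(N_n+1)\eta_{n+1}\le2^{-n},\qquad N_n(N_n+1)R\,\eta_{n+1}\le\delta_n\eta_n/2. \tag{10}$$

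This completes the recursion. Now take $f_0$ from (b) for $\mu=\sum_n2^{-n}p_n$, and let $Z'=\{s\in Z:I(f_0)(s)\ge w_0(s)\}$. The set $Z\setminus Z'$ is null for every $p_n$.

*The zones.* Define

$$\Psi_n(C)=Z'\cup\{s\notin Z:v_{n,C}(s)\ge w_n(s)\}. \tag{11}$$

A state outside $\Psi_n(C)$ lies in $Z\setminus Z'$, or in the set in (6), or in the set where $v_{n,S}-v_{n,C}>\delta_n$. So (8), (9), (10) and Markov's inequality show that

$$p_{n+1}(C)\ge1-\eta_{n+1}\quad\text{implies}\quad p_n(\Psi_n(C))\ge1-\eta_n. \tag{12}$$

The map $\Psi_n$ is monotone. By bounded convergence, it commutes with intersections of decreasing sequences. Hence the Borel sets $\Psi_n\Psi_{n+1}\cdots\Psi_j(S)$ decrease, as $j\to\infty$, to a set $F_n$, and

$$F_n=\Psi_n(F_{n+1}),\qquad p_n(F_n)\ge1-\eta_n. \tag{13}$$

By (9) and (10), $p(F_{n+1})\ge1-2^{-n}$. Let

$$B_n=F_n\setminus(Z\cup F_1\cup\cdots\cup F_{n-1}). \tag{14}$$

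The sets $Z',B_1,B_2,\dots$ are disjoint, and their union has $p$-measure 1.

*The plan.* For $n\ge1$, say that a pair $(s,b)$ of state and bit has *index* $n$ if $s\in B_n$ and $b=0$, or if $s\in B_{n+1}$ and $b=1$. At a pair of index $n$, the plan $\tau$ uses $f_n$, and sets the new bit to 1 exactly when the new state is in $B_{n+1}$. At a pair with no index, it uses $f_0$ and sets the new bit to 0.

Let $J_b(s)$ be the return from $(s,b)$, so that $I(\tau)=J_0$. From $Z$ the plan follows $f_0$ forever, so $J_0\ge w_0$ on $Z'$. We show by induction that $J_0\ge w_n$ on $B_n$, which proves the lemma.

Let $K=J_1$ on $B_{n+1}$ and $K=J_0$ elsewhere. By the definition of $\tau$, we have $K=T_{f_n}K$ on $B_n\cup B_{n+1}$. By the induction hypothesis, $K\ge w_{n-1}$ on $Z'\cup B_1\cup\cdots\cup B_{n-1}$. These sets together cover $F_{n+1}$, so

$$K\ge Q_{n,F_{n+1}}K\quad\text{on }S. \tag{15}$$

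Iterating and using $K\ge0$ gives $K\ge v_{n,F_{n+1}}$. By (11) and (13), the right side is at least $w_n$ on $B_n$. ∎

For hypothesis (b) we need a form of (ii). We include a proof, by Ornstein's method.

LEMMA 3. *Let $Z$ be a Borel set and $w\ge0$ a finite Borel function. Suppose that a menu satisfies, on $Z$,*

$$q(Z\mid s,g(s))=1\ \text{ and }\ T_gw=w\ \text{ for every member }g,\qquad U^N0\to w. \tag{16}$$

*Then for each $\mu$ some rule $f$ pieced from the menu has $I(f)\ge w$ almost everywhere $(\mu)$ on $Z$.*

PROOF. All rules considered keep the system in $Z$, and we work on $Z$. Let $\mathcal G_1$ be the given menu. Suppose that $\mathcal G_n$, with operator $U$, satisfies (16). Since $U^N0\le w$, this menu sustains $w1_Z$. Lemma 1 gives a rule $f_n$ pieced from it with

$$\mu\{s\in Z:I(f_n)(s)<(1-2^{-n})w(s)\}\le2^{-n}. \tag{17}$$

Let $G_n=\{s\in Z:I(f_n)(s)\ge w(s)/2\}$. Let $\mathcal G_{n+1}$ consist of $f_n$ and of the members of $\mathcal G_n$ altered to equal $f_n$ on $G_n$. Denote its operator by $U'$, and put $v=\lim U'^N0$, so that $v=U'v\le w$.

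We claim that $v=w$, so that $\mathcal G_{n+1}$ also satisfies (16). On $G_n$ we have $v\ge I(f_n)\ge w/2$, and off $G_n$ we have $v\ge Uv$. By induction $v\ge\frac12U^N0$ for all $N$, and hence $v\ge w/2$. Since $T_gw=w$ for each member $g$, we have $U'\big(\frac12(w+y)\big)=\frac12(w+U'y)$ for all Borel $y\ge0$. Thus

$$v=U'^Nv\ge U'^N(w/2)=\tfrac12(w+U'^N0)\to\tfrac12(w+v), \tag{18}$$

which proves the claim.

Every $f_j$ with $j>n$ agrees with $f_n$ on $G_n$. We may therefore define $f=f_n$ on $G_n$ for each $n$, and $f=f_1$ elsewhere.

Fix $n$ and let $d=w-I(f_n)$. Then $d\ge0$, $P_{f_n}d=d$, and $I(f_n)\le d$ off $G_n$. Run $f_n$ from $s$, and let $t$ be the first day on which the state is outside $G_n$. The rules $f$ and $f_n$ agree before that day, so optional stopping gives

$$I(f)(s)\ge I(f_n)(s)-E[I(f_n)(s_t);\,t<\infty]\ge I(f_n)(s)-d(s)=w(s)-2d(s). \tag{19}$$

By (17), $I(f)\ge(1-2^{1-n})w$ outside a set of measure at most $2^{-n}$. Let $n\to\infty$. ∎

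PROOF OF THEOREM 1. We use the following selection theorem [5]. If $\nu$ is a Borel probability kernel from a Borel set $X$ to $A$, and $D\subset X\times A$ is a Borel set whose sections satisfy $\nu(D_s\mid s)>0$ for all $s$, then $D$ contains the graph of a Borel map from $X$ to $A$.

Let $w=\max_mW(\cdot,m)$, a finite Borel function. We split $S$ into a set $Z$, to which lemma 3 applies, and a set $H$, on which $w$ can be raised strictly and remain sustainable.

*The decomposition.* Bounding the return after the first day by $w$ gives

$$W(s,m)\le\int T_aw(s)\,d\alpha(a\mid s,m), \tag{20}$$

with equality only if the new mode is almost surely best at the new state. Number the modes by positive integers. Let $\lambda(\cdot\mid s)$ be the mixture of the $\alpha(\cdot\mid s,m)$ over the modes best at $s$, with weights proportional to $2^{-m}$. Define Borel sets

$$\begin{aligned}H_0&=\{s:\lambda(\{a:T_aw(s)>w(s)\}\mid s)>0\},\\ H_{j+1}&=H_j\cup\{s:\lambda(\{a:q(H_j\mid s,a)>0\}\mid s)>0\},\end{aligned} \tag{21}$$

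and put $H=\bigcup_jH_j$ and $Z=S\setminus H$.

Suppose that $s\notin H_0$ and that $m$ is best at $s$. The left side of (20) is then $w(s)$, while the integrand is almost surely at most $w(s)$. So $T_aw(s)=w(s)$ almost surely, and the new mode is almost surely best. If $s\in Z$, we also have $q(Z\mid s,a)=1$ almost surely. The selection theorem therefore yields a rule $g$ with

$$\begin{aligned}&T_gw>w&&\text{on }H_0,\\&T_gw=w,\quad q(H_j\mid s,g(s))>0&&\text{on }H_{j+1}\setminus H_j,\\&T_gw=w,\quad q(Z\mid s,g(s))=1&&\text{on }Z.\end{aligned} \tag{22}$$

Put

$$\rho=\min(1,T_gw-w),\qquad h=\sum_{t\ge0}2^{-t}P_g^t\rho. \tag{23}$$

Then $0\le h\le2$ and $h=\rho+\frac12P_gh$. By (22), $h$ is strictly positive on $H$ and zero on $Z$.

*The functions $w+ch$, for $0\le c\le1$, are sustainable.* Let $W_N(s,m)$ be the return of the given plan over $N$ days, and let $y_N=\sup_mW_N(\cdot,m)$. Then $y_0=0$, $y_N\uparrow w$, and

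$$W_{N+1}(s,m)\le\int T_ay_N(s)\,d\alpha(a\mid s,m). \tag{24}$$

Select rules $g_{N,m}$ with $T_{g_{N,m}}y_N\ge W_{N+1}(\cdot,m)$, and form a menu from these and $g$. Its operator satisfies $Uy_N\ge y_{N+1}$, so $(w\wedge U)^N0\ge y_N$. Thus the menu sustains $w$.

Now let $u=w+ch$ and $V=\lim(u\wedge U)^N0$. Then $w\le V\le u$ and $V=\min(u,UV)$. Put $y=u-V$, so that $0\le y\le2$. At a state where $y>0$,

$$V=UV\ge T_gw+P_g(V-w)\ge w+c\rho+\tfrac12P_g(ch-y)=u-\tfrac12P_gy, \tag{25}$$

where we used $V-w=ch-y\ge0$. Hence $y\le\frac12P_gy$ everywhere. As $y$ is bounded, $y=0$, and $u$ is sustainable.

*Lemma 3 applies to $Z$ and $w$.* Let $z_N(s)$ be the supremum of $W_N(s,m)$ over the modes best at $s$. Again $z_N\uparrow w$. If $s\in Z$ and $m$ is best at $s$, the new mode is almost surely best, so (24) holds with $z_N$ in place of $y_N$. On the set of such $s$ we can therefore select $a=g'_{N,m}(s)$ with

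$$T_az_N(s)\ge W_{N+1}(s,m),\qquad T_aw(s)=w(s),\qquad q(Z\mid s,a)=1. \tag{26}$$

Put $g'_{N,m}=g$ elsewhere. The menu of these rules has $z_N\le U^N0\le w$ on $Z$, and so satisfies (16).

Finally, take $w_n=w+2^{-n}h$ in lemma 2. Hypothesis (a) holds because $h>0$ off $Z$. Hypothesis (b) holds by lemma 3, because $w_0=w$ on $Z$. Since $\inf w_n=w$, we obtain (1). ∎

PROOF OF THEOREM 2. Write $I_\beta$ for the return with discount factor $\beta$, and put $\beta_j=1-1/j$. By [1] (restated as result (i) of [2]), there are rules $g_j$ with

$$p\{I_{\beta_j}(g_j)>I_{\beta_j}(\pi)-1/j\}=1\qquad\text{for all }\pi. \tag{27}$$

Let $U$ be the operator of the menu $\{g_j\}$, and let $u=\lim U^N0$. This function is Borel. Each $U^N0$ is approximated by $N$-day returns of Markov plans, so $u\le u^*<\infty$. Also $u\ge I(g_j)$ for all $j$, so (27) gives $p\{u\ge I(\pi)\}=1$ for every $\pi$.

Let $c\ge0$ and $w=\max(u-ce,0)$. The hypothesis on $e$ gives $U(v+ce)\le Uv+ce$ for Borel $v\ge0$. By induction,

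$$(w\wedge U)^N0\ge U^N0-ce. \tag{28}$$

The left side is also nonnegative, so $w$ is sustainable.

Apply lemma 2 with $Z$ empty and $w_n=\max(u-c_ne,0)$, where $c_n=\frac12(1-2^{-n})$. The resulting plan has $I(\tau)\ge u-e/2$ almost everywhere $(p)$, which gives (2). ∎

PROOF OF THEOREM 3. The states are the strictly increasing sequences $x=(x_0,x_1,\dots)$ of positive integers, together with the numbers $d\ge0$, which represent money owed to you. At $d$, under either act, you receive $\min(d,1)$ and move to $\max(d-1,0)$.

At a sequence $x$ there is no immediate return, and you may *quit* or *gamble*. Quitting leads to $d=x_k(1-x_0^{-2})$. Gambling leads to $\theta x=(x_1,x_2,\dots)$ with probability $x_k/x_{k+1}$, and otherwise to $d=0$.

From $x$, the chance of winning $j$ gambles in a row is $x_k/x_{k+j}$. For a given plan, let $\gamma_j$ be the probability that it quits after exactly $j$ gambles, computed as though every gamble were won. Its return from $x$ is

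$$x_k\sum_{j\ge0}\gamma_j(1-x_j^{-2}). \tag{29}$$

Hence $u^*(x)=x_k$, and of course $u^*(d)=d$.

For (a), use the modes $0,\dots,k$ to count gambles, stopping the count at $k$. Quit as soon as the count is $k$ and the first term of the current sequence is at least $1/\epsilon$. This happens after some number $j\ge k$ of gambles, and the loss is $x_k/x_j^2\le1/x_j\le\epsilon$.

For (b), take a plan with $k$ modes, and put

$$\ell_x(m,*)=\alpha(\text{quit}\mid x,m),\qquad \ell_x(m,m')=\alpha(\text{gamble}\mid x,m)\,\kappa(m'\mid x,m,\text{gamble},\theta x). \tag{30}$$

Let $D(x)$ be the directed graph on $M\cup\{*\}$ which has an arrow wherever $\ell_x\ge1/x_0$. The map $x\mapsto D(x)$ is Borel and takes finitely many values.

The Galvin–Prikry theorem [7] says that if the infinite sets of positive integers are divided into finitely many Borel classes, then some infinite set has all its infinite subsets in one class. So there are an infinite set $Y$ and a graph $D$ such that $D(x)=D$ for every increasing sequence $x$ drawn from $Y$. Given $L>0$, choose such a sequence with

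$$\sum_j\frac1{x_j}\le\frac1{2(k+1)},\qquad x_k\ge L\,x_{k-1}^{k+2}. \tag{31}$$

Then $D(\theta^jx)=D$ for every $j$. Start at $x$ in any mode $m$.

If $D$ has a path from $m$ to $*$, a shortest one consists of $j\le k-1$ gambles followed by quitting. Then $\gamma_j\ge(x_0\cdots x_j)^{-1}\ge x_{k-1}^{-k}$. By (29) and (31), the loss is at least $x_k\gamma_jx_j^{-2}\ge L$.

If $D$ has no such path, the plan can quit only by using, at some stage, a transition which is not an arrow of $D$. So $\sum\gamma_j\le\sum(k+1)/x_j\le\frac12$, and the loss is at least $x_k/2\ge L$.

Thus $u^*(x)-W(x,m)\ge L$ for every $m$. ∎

## 3. Remarks

(1) Randomization cannot replace the bit in theorem 2, even for countable $S$. Alter the example of [2] so that quitting at the $n$-th state pays $2^n(1-1/n)$, in installments as above. The optimal return is still $2^n$. A memoryless plan which quits at $n$ with probability $\alpha_n$ loses at least $\alpha_n2^n/n$ there. If its losses were bounded, $\sum\alpha_n$ would converge. But its return from $n$ is at most $2^n\sum_{j\ge n}\alpha_j$, so the losses would be unbounded after all.

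(2) Nor is it enough to choose among finitely many stationary plans according to the initial state. To the problem of remark (1), add for each nonempty finite set $F$ of positive integers a state from which the system moves to a uniformly chosen member of $F$. Given $k$ stationary plans and $L>0$, pick for each plan an $n$ at which it loses at least $kL$, and let $F$ consist of these. At the corresponding new state, all $k$ plans lose at least $L$.

(3) In the discounted and negative cases, any two stationary plans are dominated by a third ([1], [13]). Theorem 1 gives a substitute in the positive case: finitely many stationary plans are dominated, almost everywhere $(p)$, by a single one-bit plan.

The bit is needed here even when $u^*\le1$. Let every gamble from $n$ to $n+1$ succeed, and let quitting at $n$ pay $1-2^{-n^2}$. Of the two stationary plans which quit at the even and at the odd integers, the better one at $n$ earns $1-2^{-(n+1)^2}$. A memoryless plan matching this everywhere would need $\alpha_n\le2^{-2n-1}$ for all $n$, and would then earn at most $\frac16$.

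(4) The existence of a best mode cannot be dropped from theorem 1. Let the system move from $j$ to $j-1$ for $j\ge1$, with no return. At 0, let act $n=1,2,\dots$ pay $1-1/n$ and end the process. The Markov plan which uses act $n$ on day $n$ has countably many modes and earns $1-1/(j+1)$ from $j$. A plan with finitely many modes earns at most $\max_mW(0,m)<1$ from every $j$, and so does worse for large $j$.

(5) Ornstein [12], and Blackwell and Ramakrishnan [4] in the Borel setting, showed that stationary plans need not be nearly optimal at every state of an uncountable problem, even with bounded return. Theorem 3 separates every finite number of modes from the next. It concerns Borel plans, and its example has unbounded optimal return.

(6) We do not know whether theorem 1 extends to returns of both signs. Positivity enters at (15), where a jump to a distant zone is valued at zero.

## REFERENCES

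[1] D. BLACKWELL, "Discounted dynamic programming," *Ann. Math. Statist.*, Vol. 36 (1965), pp. 226–235.

[2] D. BLACKWELL, "Positive dynamic programming," *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. 1, Berkeley, University of California Press, 1967, pp. 415–418.

[3] D. BLACKWELL, "On stationary policies," *J. Roy. Statist. Soc. Ser. A*, Vol. 133 (1970), pp. 33–37.

[4] D. BLACKWELL and S. RAMAKRISHNAN, "Stationary plans need not be uniformly adequate for leavable, Borel gambling problems," *Proc. Amer. Math. Soc.*, Vol. 102 (1988), pp. 1024–1027.

[5] D. BLACKWELL and C. RYLL-NARDZEWSKI, "Non-existence of everywhere proper conditional distributions," *Ann. Math. Statist.*, Vol. 34 (1963), pp. 223–225.

[6] E. B. FRID, "On a problem of D. Blackwell from the theory of dynamic programming," *Theory Probab. Appl.*, Vol. 15 (1970), pp. 719–722.

[7] F. GALVIN and K. PRIKRY, "Borel sets and Ramsey's theorem," *J. Symbolic Logic*, Vol. 38 (1973), pp. 193–198.

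[8] A. S. KECHRIS, S. SOLECKI, and S. TODORCEVIC, "Borel chromatic numbers," *Adv. Math.*, Vol. 141 (1999), pp. 1–44.

[9] S. KIEFER, R. MAYR, M. SHIRMOHAMMADI, and P. TOTZKE, "Büchi objectives in countable MDPs," *Proc. ICALP 2019*, article 119; arXiv:1904.11573.

[10] S. KIEFER, R. MAYR, M. SHIRMOHAMMADI, and P. TOTZKE, "Strategy complexity of reachability in countable stochastic 2-player games," arXiv:2203.12024.

[11] M. ORKIN, "On stationary policies—the general case," *Ann. Statist.*, Vol. 2 (1974), pp. 219–222.

[12] D. ORNSTEIN, "On the existence of stationary optimal strategies," *Proc. Amer. Math. Soc.*, Vol. 20 (1969), pp. 563–569.

[13] R. E. STRAUCH, "Negative dynamic programming," *Ann. Math. Statist.*, Vol. 37 (1966), pp. 871–890.

[14] J. VAN DER WAL, "On stationary strategies in countable state total reward Markov decision processes," *Math. Oper. Res.*, Vol. 9 (1984), pp. 290–300.
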